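\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{conjecture}[definition]{Conjecture}
\newtheorem*{jury}{Jury theorem on networks}
\newtheorem*{corrbound}{Correlation bound}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}

\title{When communication lowers accuracy: Counterexamples to the
Amir--Baldasso--Beilin conjectures on Cayley graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralised ensembles let independent classifiers revise their predictions by
polling one another. For majority dynamics on an arbitrary network, Amir,
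Baldasso and Beilin conjectured that the accuracy of a participant never
decreases with time, and that it is a concave function of the initial accuracy
$p\in[\frac12,1]$. This work disproves both conjectures, and does so on Cayley
graphs, where no participant has a privileged position. On a Cayley graph of
$\bZ$ of degree ten, and for $p$ close to one, the accuracy is strictly
decreasing at all large times. On a Cayley graph of a free product, the limiting
accuracy jumps at a point strictly between $\frac12$ and $1$, and concavity
fails at all large times. The constructions have parallels with two ideas from consensus
learning: control ratios and local acceptance thresholds.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A vote among independent classifiers, each correct with probability
$p>\frac12$, is more reliable than any one of them. In a peer-to-peer network
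there is nobody to count such a vote. Participants can only poll their
neighbours and revise their own answers, which soon destroys independence. The
value of this communication must therefore be established separately.

Magureanu and Usher~\cite{MU} studied the question under the name of
\emph{consensus learning}. They feed independent predictions into the Slush
gossip protocol on a fully connected network, and compare its birth and death
rates. In their analysis, the probability of a correct consensus is concave in
the number of correct votes once these form a majority, and the final accuracy
is at least $p$.

On a fixed network, the basic polling rule is \emph{majority dynamics}: at
random times, each node adopts the prevailing opinion of its neighbours. Here
too the accuracy of a node never falls below $p$~\cite{MNT}. Amir, Baldasso and
Beilin~\cite{ABB} proposed two strengthenings of this fact for all graphs. The
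first says that further communication never hurts. The second says that the
accuracy is concave in $p$. They proved both for complete graphs and for the
nearest-neighbour line.

In this work, we show that both conjectures are false. Moreover, neither can be
repaired by assuming that all nodes play the same role.

\subsection{Main contributions}

Our first counterexample is a one-dimensional network with finite-range links.
Its analysis uses a ratio resembling the \emph{control ratio} of~\cite{MU}, which weighs
a change of outcome against its mirror image, through a factor coming from the
protocol and a factor coming from the initial votes. Our ratio compares
corrections with new mistakes at each time. A sparse set of wrong votes can set off a slow chain
of updates, with four new mistakes per initial mistake. By contrast, no initial
state allows more than three corrections per initial mistake. At late times only
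long chains are still running, and mistakes are then created faster than they
are removed.

Our second counterexample echoes the observation of~\cite{MU} that nodes with high
acceptance thresholds can steer a network. Majority dynamics has no threshold
parameter, but a unanimous clique imposes a supermajority threshold on each of
its members. We arrange cliques so that a wrong opinion survives a small bias,
yet cannot survive at low density. This forces a jump in the limiting accuracy.

\subsection{Related works}

To our knowledge, both conjectures were open, even for arbitrary graphs. The
closest results are in~\cite{ABB}. Proposition~3.6 there shows that monotonicity
can fail for a specially chosen order of updates on $K_{3,m}$, and Example~3.9,
due to Lehner, gives an odd monotone Boolean function without the required
concavity. These rule out natural proofs, but neither concerns the process with
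random update times.

A neighbouring question is whether the correct answer can be recovered from all
the opinions after communication. Berger's dynamic monopolies~\cite{Berger} show
that a few well-placed nodes can prevent this. Positive results hold for
transitive graphs~\cite{MNT} and for families of slowly growing
graphs~\cite{TT}. Our main examples are transitive, so they need a mechanism
that does not depend on well-placed nodes.

On the $3$-regular tree, Howard~\cite{Howard} showed that a minority can
survive, and Damron and Sen~\cite{DS} proved that the limiting accuracy is
continuous in $p$. Our second example shows that continuity can fail away from
$p=\frac12$ on other tree-like Cayley graphs. The jump is akin to that of
bootstrap percolation on trees~\cite{CLR}.

Several tools are borrowed. The use of disagreeing edges as an energy is
classical~\cite{GO,NNS,TT}, and the splitting of the line at frozen intervals
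appears in~\cite{ABB}. The idea that rare regions govern late times is familiar
from disordered systems. Freezing a node to decouple the branches of a tree is
the cavity method, applied to majority dynamics in~\cite{KM}.

\subsection{Organisation}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:conj} states the
conjectures and our results. Section~\ref{sec:analysis} develops the
counterexamples, and Section~\ref{sec:conclusions} lists what remains open.
Three longer proofs are given in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Majority dynamics}

Let $G$ be a simple undirected graph of bounded degree. At time $t$, node $x$
has colour $\sigma_t(x)$, either blue ($+1$, the correct label) or red ($-1$).
The initial colours are independent, and each is blue with probability $p$. We
write $q=1-p$ throughout.

\begin{definition}[Unstable node]
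A node is unstable if strictly more than half of its neighbours have the
opposite colour. Otherwise it is stable.
\end{definition}

\begin{definition}[Majority dynamics]
Each node has an independent Poisson clock of rate one. When its clock rings,
the node flips its colour if and only if it is unstable.
\end{definition}

A node facing a tie thus keeps its colour, which is the convention
of~\cite{ABB}.

\begin{definition}[Self-supporting set]
A set of nodes is self-supporting if each member has at least half of its
neighbours in the set.
\end{definition}

Once a self-supporting set has a single colour, it keeps that colour forever,
whatever happens outside it.

\subsection{Jury problems}

\begin{definition}[Accuracy]
The accuracy of a given node $o$ is $A(t,p)=\bP(\sigma_t(o)=+1)$.
\end{definition}

On a Cayley graph this does not depend on $o$. The following is due to Mossel,
Neeman and Tamuz~\cite{MNT}; see also Proposition~3.3 of~\cite{ABB}.

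\begin{jury}
For every graph, every node, $t\ge0$ and $p\ge\frac12$, we have $A(t,p)\ge p$.
\end{jury}

\section{The accuracy conjectures}\label{sec:conj}

\subsection{Problem description}

The statements below are Conjectures~3.2 and~3.8 of~\cite{ABB}, with their
opinion $1$ written as red.

\begin{conjecture}[Monotonicity]\label{conj:time}
For every graph, every node and every $p\ge\frac12$, the function
$t\mapsto A(t,p)$ is non-decreasing.
\end{conjecture}

\begin{conjecture}[Concavity]\label{conj:concave}
For every graph, every node and every $t\ge0$, the function $p\mapsto A(t,p)$ is
concave on $[\frac12,1]$.
\end{conjecture}

Either one would imply the jury theorem. They have equivalent forms for the
median process, in which nodes start with uniform values in $[0,1]$ and adopt
the median of their neighbours. These forms, Conjectures~3.1 and~3.7
of~\cite{ABB}, say that the law at a node concentrates monotonically around
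$\frac12$ and has a unimodal density. Our results disprove them as well.

\subsection{Summary of key results}

\paragraph{I. Dependence on time.}
Let $L$ be the graph on $\bZ$ in which $x$ and $y$ are adjacent when
\begin{equation}
|x-y|\in\{1,2,3,9,15\}.
\end{equation}

\begin{theorem}\label{thm:time}
On $L$, for every $0<q\le10^{-31}$, there is a time $t_0$ such that
$\partial_tA(t,p)<0$ for all $t\ge t_0$. In particular,
Conjecture~\ref{conj:time} is false.
\end{theorem}

\paragraph{II. Dependence on the initial accuracy.}
For an integer $m$, set $r=\lceil3\sqrt m\rceil$ and $k=m+2r$. Let $G_m$ be the
Cayley graph of the free product of $\bZ/m\bZ$ with $k$ copies of $\bZ/2\bZ$,
generated by all non-identity elements of the factors. Each node lies in one
clique of size $m$ and has $k$ further edges, which we call \emph{links}.
Contracting the cliques gives a tree.

\begin{theorem}\label{thm:concave}
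Let $m$ be sufficiently large. On $G_m$, the limit
$A(\infty,p)=\lim_{t\to\infty}A(t,p)$ exists, and there is
$p_*\in(\frac12,1)$ such that
\begin{equation}\label{eq:jump}
A(\infty,p)\le1-\frac1k\quad\text{for }p<p_*,\qquad
A(\infty,p)=1\quad\text{for }p>p_*.
\end{equation}
Moreover, $A(t,\cdot)$ fails to be concave on $[\frac12,1]$ for all sufficiently
large $t$. In particular, Conjecture~\ref{conj:concave} is false.
\end{theorem}

The degree $2m+2r-1$ of $G_m$ is odd, so this theorem holds for any tie rule. It
therefore also covers zero-temperature Glauber dynamics.

\paragraph{III. Finite networks.}
Both conjectures also fail on finite Cayley graphs
(Corollary~\ref{cor:finite}). If transitivity is not required, monotonicity
fails for every $p\in(\frac12,1)$ (Proposition~\ref{prop:allp}).

\section{Theoretical analysis}\label{sec:analysis}

\subsection{Modelling premises}

We use three standard properties of the dynamics. It is \emph{symmetric} under
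exchanging the colours. It is \emph{monotone}: with the clocks fixed, making
more nodes blue initially, or holding some nodes blue, can only increase each
$\sigma_t(x)$. Finally, it has \emph{finite dependence}: almost surely,
$\sigma_t(x)$ is determined by finitely many rings and initial colours, and the
set of nodes involved is determined by the clocks (Proposition~2.1
of~\cite{ABB}).

We also need the following case of a theorem of Backhausz, Szegedy and
Vir\'ag~\cite{BSV}. A process on the nodes of a regular tree is a \emph{factor
of iid} if it is a measurable function of iid node labels, and this function
commutes with all automorphisms of the tree.

\begin{corrbound}
For a real-valued factor of iid $(Y_x)$ of finite variance on the $k$-regular
tree, $k\ge3$, adjacent nodes $x,y$ satisfy
\begin{equation}\label{eq:corr}
|\mathrm{Cov}(Y_x,Y_y)|\le\frac{2\sqrt{k-1}}{k}\,\mathrm{Var}(Y_x).
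\end{equation}
\end{corrbound}

\subsection{Late mistakes on the line}

In this subsection we work on $L$, and intervals are intervals of integers. A
node is unstable exactly when at least six of its ten neighbours disagree with
it.

\begin{definition}[Control ratio]
The birth rate $\lambda(t)$ is the probability that node $0$ is red and unstable
at time $t$. The death rate $\mu(t)$ is the probability that it is blue and
unstable. The control ratio at time $t$ is $\kappa(t)=\lambda(t)/\mu(t)$.
\end{definition}

Since unstable nodes flip at rate one,
\begin{equation}\label{eq:forward}
\partial_tA(t,p)=\lambda(t)-\mu(t).
\end{equation}
We will show that $\kappa(t)\to0$.

If $x$ lies in an interval of at least $30$ nodes and $1\le s\le15$, then at
least one of $x\pm s$ lies in that interval. Such an interval is therefore
self-supporting. When it has a single colour we call it a \emph{wall}. A wall
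never changes, and no edge passes over it.

\subsubsection{The birth rate}

The protocol limits the number of corrections that $w$ initial mistakes can
generate.

\begin{lemma}\label{lem:budget}
Start from a state with exactly $w<\infty$ red nodes, and let $\tau$ be the
first time at which no red node is unstable. Then no red node is unstable at any
later time, and for $0<\varepsilon\le1$,
\begin{equation}
\bP(\tau>t)\le\left(\frac{32}{\varepsilon^3}\right)^{w}e^{-(1-\varepsilon)t}.
\end{equation}
\end{lemma}

\begin{proof}
If all red nodes are stable, the next flip turns a node red. That node is then
stable, and the other red nodes remain so. This proves the first claim.

Let $n_+$ and $n_-$ be the total numbers of flips to blue and to red. Initially
at most $10w$ edges join nodes of different colours, and each flip lowers this
number by at least two. Also, the number of red nodes is never negative. Hence
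\begin{equation}
n_++n_-\le5w,\qquad n_+-n_-\le w,\qquad\text{and so}\qquad n_+\le3w.
\end{equation}

Condition on the sequence of states visited, and let $u_1,\dots,u_\ell$ be the
numbers of unstable nodes in the states visited before $\tau$. The holding times
are independent exponentials with these rates. The conditional expectation of
$e^{(1-\varepsilon)\tau}$ is thus
\[
\prod_{i=1}^{\ell}\frac{u_i}{u_i-1+\varepsilon}.
\]
There are at most $5w$ factors, and those with $u_i\ge2$ are at most $2$. If
$u_i=1$, the factor is $1/\varepsilon$. In that case the only unstable node is
red, so the next flip is to blue; this happens at most $3w$ times. The product
is at most $2^{5w}\varepsilon^{-3w}$, and Markov's inequality gives the result.
\end{proof}

We now weigh this bound by the probability of the initial votes.

\begin{proposition}\label{prop:birth}
For $0<q\le2^{-12}$ and $t\ge0$, we have $\lambda(t)\le\exp(-t+16q^{1/3}t)$.
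\end{proposition}

\begin{proof}
Split the initially red nodes into clusters, placing consecutive red nodes in
the same cluster when they differ by at most $30$. Almost surely all clusters
are finite, and they are separated by blue walls. If node $0$ is ever red, it
lies in the interval spanned by some cluster $W$. That interval evolves exactly
as if $W$ were the entire initial red set.

The number of possible clusters of size $w$ whose interval contains $0$ is at
most $30^{w-1}\cdot30w\le60^w$, and each occurs with probability at most $q^w$.
Lemma~\ref{lem:budget} with $\varepsilon=16q^{1/3}$ gives
\[
\lambda(t)\le e^{-(1-\varepsilon)t}\sum_{w\ge1}
\left(\frac{60\cdot32}{4096}\right)^w\le e^{-(1-\varepsilon)t}.\qedhere
\]
\end{proof}

\subsubsection{The death rate}

We next build a chain of mistakes which can only occur one at a time. Fix
$n\ge5$, put $z=6n$, and consider the window $[-30,z+33]$. Call an integer
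\emph{ordinary} if it is not a multiple of $3$. For ordinary $j\in[1,z-27]$, let
$C_j$ be the colouring of the window whose red set is
\begin{equation}
[-30,j-1]\ \cup\ \{3,6,\dots,z-6\}\ \cup\ [z+3,z+33].
\end{equation}
The red multiples of $3$ help the left wall to advance. Leaving $z-3$ and $z$
blue prevents the right wall from doing the same.

\begin{lemma}\label{lem:chain}
In $C_j$, the only unstable node of the window is $j$, whatever the colours
outside the window.
\end{lemma}

\begin{proof}
The two red intervals are walls. For $x\in\{3,6,\dots,z-6\}$, the six neighbours
$x\pm3$, $x\pm9$, $x\pm15$ are multiples of $3$ in the window, and are congruent
to one another modulo $6$. The only blue multiples of $3$ in the window are
$z-3$ and $z$, which are not congruent modulo $6$. Thus $x$ has at least five
red neighbours, and all red nodes are stable.

The blue nodes are $z-3$, $z$ and the ordinary nodes of $I=[j,z+2]$. The nodes
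$z-3$ and $z$ are adjacent, and each has four ordinary neighbours in $I$, so
both are stable.

Let $x\in I$ be ordinary. Since $I$ has at least $30$ nodes, it contains one of
$x\pm s$ for each $s\in\{3,9,15\}$, which gives $x$ three blue neighbours. If
$j<x<z+2$, the preceding and following ordinary integers give two more. If
$x=z+2$, the nodes $z$ and $z+1$ give two more. In either case $x$ is stable.

Finally, the five neighbours to the left of $j$ are red, as is the multiple of
$3$ in $\{j+1,j+2\}$. Hence $j$ is unstable.
\end{proof}

The window therefore moves through $C_1,C_2,C_4,C_5,\dots$ at rate one, and
there are $4n-18$ such states. The next proof shows that about $n$ initial
mistakes are enough to start this chain.

\begin{proposition}\label{prop:death}
For $0<q\le\frac12$ there is $c(q)>0$ such that, for all $t\ge1$,
\begin{equation}
\mu(t)\ge c(q)\exp\left(-t+\tfrac1{22}q^{1/4}t\right).
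\end{equation}
\end{proposition}

\begin{proof}
Consider the event that the initial red set in the window is
\[
[-30,0]\ \cup\ \{6,12,\dots,z-6\}\ \cup\ \{z-15,z-9\}\ \cup\ [z+3,z+33],
\]
and that the nodes of $[1,z+2]$ whose clocks ring by time $1$ are exactly
$3,9,15,\dots,z-21$. Each of these nodes has six neighbours which are multiples
of $6$ in $[-12,z-6]$. Those neighbours stay red up to time $1$, so the node
turns red and stays red. At time $1$ the window is thus in the state $C_1$.

The event prescribes $n+63$ red nodes, $5n+1$ blue nodes, and an outcome of
probability at least $e^{-1}$ for each of $6n+2$ clocks. Put
$\gamma=q^{1/4}/11$. Since $32e^6<11^4$, the probability of the event is at
least
\[
q^{n+63}\,2^{-5n-1}e^{-6n-2}\ge c_0\gamma^{4n},\qquad c_0=\frac{q^{63}}{2e^2}.
\]

Given an integer $i\ge0$, choose $n=\lceil(i+19)/4\rceil$, so that
$i+1\le4n-18$ and $4n\le i+22$. If the chain makes exactly $i$ steps between
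times $1$ and $t$, then the $(i+1)$-th positive ordinary node is blue and
unstable at time $t$. By translation invariance,
\[
\mu(t)\ge c_0\gamma^{22}\,e^{-(t-1)}\frac{(\gamma(t-1))^i}{i!}
\qquad\text{for every }i\ge0.
\]
Averaging these inequalities with weights $2^{-i-1}$ gives
$\mu(t)\ge\frac12c_0\gamma^{22}e^{-(1-\gamma/2)(t-1)}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By Propositions~\ref{prop:birth} and~\ref{prop:death}, for $t\ge1$,
\[
\kappa(t)\le c(q)^{-1}\exp\left(\left(16q^{1/3}-\tfrac1{22}q^{1/4}\right)t\right).
\]
The coefficient of $t$ is negative when $q<352^{-12}$, which holds for
$q\le10^{-31}$. Then $\kappa(t)<1$ for all large $t$, and \eqref{eq:forward}
gives $\partial_tA<0$.
\end{proof}

\subsection{Supermajority thresholds from cliques}

We now work on $G_m$, with $m$ large enough that $k\le2m$. A node is stable
exactly when at least $m+r$ of its neighbours agree with it. A member of a
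unanimous clique therefore flips only if at least $\alpha=k-r$ of its $k$ linked
neighbours disagree. This imitates a Slush node with a high threshold $\alpha$,
as in the strong confidence rule of~\cite{MU}.

\subsubsection{A gap in the limiting error}

The first lemma is a standard energy argument~\cite{NNS}, included for
completeness.

\begin{lemma}\label{lem:fix}
Almost surely every node flips finitely often, and every node is stable in the
limiting colouring.
\end{lemma}

\begin{proof}
Let $o$ be the identity and $d$ its degree. For adjacent $x,y$, let
$\Delta(x,y)$ be the total change in the indicator of
$\{\sigma(x)\ne\sigma(y)\}$ caused by flips of $x$ up to time $t$. The expected
number of neighbours disagreeing with $o$ changes by
\[
\sum_{y\sim o}\bE[\Delta(o,y)+\Delta(y,o)]=2\,\bE\sum_{y\sim o}\Delta(o,y),
\]
because translation by $y^{-1}$ sends $(y,o)$ to $(o,y^{-1})$. The left side is
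at least $-d$, while each flip of $o$ contributes at most $-1$ to the last sum.
The expected number of flips is thus at most $d/2$, uniformly in $t$. As every
clock rings infinitely often, the limit has no unstable node.
\end{proof}

Thus $A(\infty,p)$ exists. Write $R(p)=1-A(\infty,p)$ for the probability that a
node ends up red.

\begin{lemma}\label{lem:gap}
For every $p$, either $R(p)=0$ or $R(p)\ge1/k$.
\end{lemma}

\begin{proof}
The nodes reachable from $o$ along links form a $k$-regular tree $\mathbb T$.
Deleting its edges splits $G_m$ into pieces, one for each node of $\mathbb T$,
and translations identify these pieces with one another. Label each node of
$\mathbb T$ by the clocks and initial colours of its piece. The labels are iid,
and every automorphism of $\mathbb T$ extends to $G_m$ by permuting the pieces.
The indicator of ending up red is therefore a factor of iid on $\mathbb T$.

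A stable red node has at most $m-1$ red neighbours in its clique, so it has at
least $r+1$ red linked neighbours. Summing \eqref{eq:corr} over the links at
$o$, we obtain
\[
(r+1)R\le\sum_{y\text{ linked to }o}\bP(o\text{ and }y\text{ end up red})
\le kR^2+2\sqrt{k-1}\,R.
\]
Since $2\sqrt{k-1}\le2\sqrt{2m}\le r$, it follows that $R\le kR^2$.
\end{proof}

\subsubsection{Survival of the wrong label}

It remains to show that $R(p)>0$ for some $p>\frac12$. We decouple the network
as follows.

\begin{definition}[Branch]
For a link $xy$, the branch with root $y$ and parent $x$ is the component of $y$
after this link is deleted. Its root clique is the clique containing $y$. Its
cavity process $\eta^y$ is majority dynamics on the branch, with the same clocks
and initial colours, and with the neighbour $x$ held blue at all times.
\end{definition}

The \emph{children} of a node in the root clique are its linked neighbours other
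than $x$. They are the roots of disjoint smaller branches, and all branches are
isomorphic. By monotonicity, $\sigma_t\le\eta^y_t$ on the branch of $y$, and
$\eta^y_t\le\eta^u_t$ on the branch of each child $u$.

A single parent has little influence on the root.

\begin{lemma}\label{lem:influence}
For $p=\frac12$, the mean $\theta(t)=\bE\,\eta^y_t(y)$ satisfies
$|\theta(t)|\le e^{t/2}/\sqrt k$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_k$ be the nodes linked to $y$ in $G_m$. Set $Z_i=\sigma_0(x_i)$
if the clock of $x_i$ has not rung by time $t$, and $Z_i=0$ otherwise. These
variables are independent and centred, with $\bE Z_i^2=e^{-t}$. Given $Z_i=1$,
the node $x_i$ is blue up to time $t$, so $\sigma_t(y)$ has mean $\theta(t)$. By
symmetry, its mean given $Z_i=-1$ is $-\theta(t)$. Hence
$\bE[\sigma_t(y)Z_i]=e^{-t}\theta(t)$, and Bessel's inequality gives
$ke^{-t}\theta(t)^2\le\bE\,\sigma_t(y)^2=1$.
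\end{proof}

As a result, a clique with an initial red lead of order $\sqrt m$ can become
unanimous before its links intervene. The precise statement is proved in
Appendix~\ref{app:clique}.

\begin{lemma}\label{lem:clique}
There is an absolute constant $\rho>0$ with the following property. For
$p=\frac12$ and all large $m$, the root clique is entirely red in the cavity
process at time $T=\log(m/32)$ with probability at least $3\rho$.
\end{lemma}

\begin{proposition}\label{prop:survival}
For every sufficiently large $m$, there is $p_1>\frac12$ with $R(p_1)\ge\rho$.
\end{proposition}

\begin{proof}
Since $r=O(\sqrt m)$ and $k>m$, the Chernoff bound allows us to fix $m$ so large
that Lemma~\ref{lem:clique} applies and
\begin{equation}\label{eq:chernoff}
m\,\bP\big(\mathrm{Bin}(k-1,\rho)\le r\big)\le\rho.
\end{equation}
Call a branch \emph{$0$-good} if its root clique is entirely red at time $T$ in
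its own cavity process. By finite dependence, the probability of this event is
continuous in $p$. It is therefore at least $2\rho$ for some $p_1>\frac12$,
which we now fix.

Call a branch \emph{$(n+1)$-good} if it is $0$-good and each node of its root
clique has at least $r+1$ children with $n$-good branches. Let $g_n$ be the
probability of being $n$-good. Disjoint branches are independent, so a union
bound gives
\[
g_{n+1}\ge2\rho-m\,\bP\big(\mathrm{Bin}(k-1,g_n)\le r\big).
\]
By \eqref{eq:chernoff} and induction, $g_n\ge\rho$ for all $n$. These events
decrease with $n$. With probability at least $\rho$, a branch is thus
\emph{good}, meaning $n$-good for every $n$. As each node has finitely many
children, every node in the root clique of a good branch has at least $r+1$
children with good branches.

Given a good branch, take the union of its root clique with the root cliques of
all branches reached from it by passing repeatedly to good children. This set is
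red in $\sigma_T$, since $\sigma_T$ lies below each cavity process. Each member
has at least $(m-1)+(r+1)$ neighbours in the set. It is therefore
self-supporting, and the root stays red forever.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
By monotonicity, $R$ is non-increasing. The jury theorem gives $R(p)\le1-p$, so
Lemma~\ref{lem:gap} forces $R(p)=0$ for $p>1-1/k$. Together with
Proposition~\ref{prop:survival}, this places $p_*=\inf\{p:R(p)=0\}$ in
$[p_1,1-1/k]$. Lemma~\ref{lem:gap} now gives \eqref{eq:jump}.

Choose $\frac12<p_-<p_*<p_+<1$ so close to $p_*$ that
$p_-=(1-s)\frac12+sp_+$ with $1-1/k<s<1$. Then
\[
A(\infty,p_-)\le1-\tfrac1k<s\le(1-s)A(\infty,\tfrac12)+sA(\infty,p_+).
\]
The strict inequality between the outer terms persists for all large finite $t$,
and contradicts concavity.
\end{proof}

\subsection{Finite networks}

\begin{corollary}\label{cor:finite}
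Each of Conjectures~\ref{conj:time} and~\ref{conj:concave} fails on a finite
Cayley graph.
\end{corollary}

\begin{proof}
The group $\bZ$ and free products of finitely many finite groups are residually
finite. Hence $L$ and $G_m$ agree with finite Cayley graphs on arbitrarily large
balls around the identity. By finite dependence, the accuracies on these finite
graphs converge to $A(t,p)$ for each fixed $t$ and $p$. Each counterexample is a
strict inequality between two or three such values, so it persists.
\end{proof}

Theorem~\ref{thm:time} needs $p$ very close to one. Without transitivity this
restriction disappears, and the error can grow by an arbitrarily large factor.

\begin{proposition}\label{prop:allp}
For every $p\in(\frac12,1)$ and $\varepsilon>0$, there are a finite graph, a
node and a time $t_1$ such that
\begin{equation}
A(t_1,p)\ge1-\varepsilon,\qquad
\limsup_{t\to\infty}A(t,p)\le1-\tfrac12e^{-6}q^3.
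\end{equation}
\end{proposition}

The proof, in Appendix~\ref{app:allp}, attaches a tree to the graph $K_{3,m}$
used in~\cite{ABB}. The tree delays the effect of the three hubs.

\section{Conclusions and outlook}\label{sec:conclusions}

We have shown that the jury theorem for majority dynamics admits neither of the
strengthenings proposed in~\cite{ABB}. Even among identical, honest participants
on a Cayley graph, a longer communication phase can give a worse prediction, and
an arbitrarily small gain in initial accuracy can produce a jump in final
accuracy.

We have not optimised any constants. The loss of accuracy in
Theorem~\ref{thm:time} is extremely small, and the cliques in
Theorem~\ref{thm:concave} are extremely large. We do not know whether
monotonicity can fail on a transitive graph for every $p\in(\frac12,1)$, and our
proof of Theorem~\ref{thm:time} does not cover random tie-breaking. Our
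arguments also leave both conjectures open for regular trees of degree at least
three, and for the nearest-neighbour lattices $\bZ^d$ with $d\ge2$. A proof for
those graphs will have to use more than their transitivity.

\appendix
\section{Proofs of remaining results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:clique}}\label{app:clique}

Let $K$ be the root clique and $\eta$ the cavity process. For $v\in K$, put
\[
E_v(t)=1+\sum_{u\text{ child of }v}\eta^u_t(u).
\]
This bounds from above the sum of the colours, in $\eta_t$, of the linked
neighbours of $v$; the term $1$ accounts for the parent. The sum has at most
$k\le2m$ independent terms, and is independent of the clocks and initial colours
in $K$. By Lemma~\ref{lem:influence}, $\bE E_v(t)\le1+e^{t/2}\sqrt{2m}$. This is
at most $3\sqrt m$ for $t\le1$, and at most $1+m/4$ for $t\le T$.

Define
\[
\beta(t)=3\sqrt m+\tfrac m2\min(t,1),
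\]
and call a ring of $v\in K$ at time $t$ \emph{bad} if $E_v(t)\ge\beta(t)$.
Hoeffding's inequality gives
\[
\bP\big(E_v(t)\ge\beta(t)\big)\le
\begin{cases}
e^{-mt^2/16},&0\le t\le1,\\
e^{-m/64},&1<t\le T.
\end{cases}
\]
The expected number of bad rings in $[0,1]$ is therefore at most
$m\int_0^\infty e^{-mt^2/16}\,dt\le4\sqrt m$. In $(1,T]$ it is at most
$mTe^{-m/64}$.

Let $U_t$ count the initially blue nodes of $K$ whose clocks have not rung by
time $t$. Consider the following events.
\begin{enumerate}
\item[$F_1$:] $U_0\le\frac m2-63\sqrt m$.
\item[$F_2$:] $U_t\le e^{-t}U_0+3\sqrt m$ for all $t\le1$, and there are at most
$16\sqrt m$ bad rings in $[0,1]$.
\item[$F_3$:] Every clock of $K$ rings in $(1,T]$.
\item[$F_4$:] There is no bad ring in $(1,T]$.
\end{enumerate}

By the central limit theorem, $\bP(F_1)$ tends to a constant $c_1>0$ as
$m\to\infty$. Given the initial colours of $K$, the process $e^tU_t$ is a
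martingale whose variance at time $1$ is $(e-1)U_0\le2m$. By the maximal
inequality, the first condition of $F_2$ fails with conditional probability at
most $2/9$. By Markov's inequality, the second fails with conditional
probability at most $1/4$. Thus $\bP(F_2\mid F_1)\ge\frac12$. The event $F_3$ is
independent of $F_1\cap F_2$, and has probability $(1-32e/m)^m\to e^{-32e}$.
Finally, $\bP(F_4)\to1$. For large $m$, all four events therefore hold with
probability at least
\[
3\rho:=\tfrac14c_1e^{-32e}.
\]

Assume they all hold. We claim that every ring in $K$ up to time $T$ which is
not bad leaves its node red. We argue by induction over the rings. Consider such
a ring of $v$ at time $t$, and put $s=\min(t,1)$. By the induction hypothesis,
each blue node of $K$ has either not yet rung, or its last ring was bad. There
are thus at most $e^{-s}U_0+19\sqrt m$ blue nodes just before time $t$. The sum
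of the colours in $K$ is then at most
\[
2e^{-s}U_0+38\sqrt m-m
\le-m(1-e^{-s})-\tfrac{126}{e}\sqrt m+38\sqrt m
\le-\tfrac m2s-4\sqrt m\le-\beta(t)-1.
\]
Removing the colour of $v$ raises this sum by at most $1$, while the linked
neighbours contribute less than $\beta(t)$. Hence $v$ sees a strict red
majority, which proves the claim.

By $F_3$ and $F_4$, the last ring of each node of $K$ up to time $T$ exists and
is not bad. The clique is therefore entirely red at time $T$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:allp}}\label{app:allp}

Take a complete $D$-ary tree of height $h$, with $D\ge2$, its leaves at level
$0$ and its root $o$ at level $h$. Add three hubs, each adjacent to every leaf.

\paragraph{Late times.}
Suppose the hubs start red and do not ring in $[0,2]$, while more than half of
the leaves do ring. By Markov's inequality, this has probability at least
$q^3e^{-6}(1-2e^{-2})\ge\frac12e^{-6}q^3$. The leaves that ring turn red, and
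together with the hubs they form a self-supporting set. All leaves then become
permanently red, followed by each higher level in turn. This proves the second
inequality.

\paragraph{Intermediate times.}
Let $a_j(t)$ be the probability that a node at level $j$ is blue at time $t$,
when the hubs and its parent (if any) are held red. By monotonicity,
$A(t,p)\ge a_h(t)$. Clearly $a_0(t)\ge pe^{-t}$. For $j\ge1$, the children of
the node dominate $D$ independent copies of the process at level $j-1$, which
are also independent of its own clock. Conditioning on its last ring,
\[
a_j(t)\ge pe^{-t}+\int_0^te^{-(t-s)}\,
\bP\left(\mathrm{Bin}(D,a_{j-1}(s))>\tfrac{D+1}{2}\right)ds.
\]
Put $\delta=\log(2p)>0$. We claim that $\liminf_{D\to\infty}a_j(t)>\frac12$ for
$t<(j+1)\delta$. This holds for $j=0$. If it holds for $j-1$, the probability in
the integral tends to $1$ for every $s<j\delta$. With $u=\min(t,j\delta)$,
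Fatou's lemma gives
\[
\liminf_{D\to\infty}a_j(t)\ge e^{-(t-u)}(1-qe^{-u})\ge pe^{-(t-u)},
\]
which proves the claim for $j$. At $j=h$ and $t_1=h\delta$, the same bound reads
$\liminf_{D\to\infty}A(t_1,p)\ge1-q(2p)^{-h}$. Choosing first $h$ and then $D$
large proves the first inequality. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{MU} H.~Magureanu and N.~Usher, ``Consensus learning: A novel
decentralised ensemble learning paradigm,'' arXiv:2402.16157, 2024.

\bibitem{MNT} E.~Mossel, J.~Neeman and O.~Tamuz, ``Majority dynamics and
aggregation of information in social networks,'' \emph{Autonomous Agents and
Multi-Agent Systems}, vol.~28, pp.~408--429, 2014.

\bibitem{ABB} G.~Amir, R.~Baldasso and N.~Beilin, ``Majority dynamics and the
median process: connections, convergence and some new conjectures,''
arXiv:1911.08613. Statement numbers refer to the November 2019 version.

\bibitem{Berger} E.~Berger, ``Dynamic monopolies of constant size,''
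\emph{Journal of Combinatorial Theory, Series B}, vol.~83, 2001.

\bibitem{TT} O.~Tamuz and R.~J.~Tessler, ``Majority dynamics and the retention
of information,'' \emph{Israel Journal of Mathematics}, vol.~206, 2015.

\bibitem{Howard} C.~D.~Howard, ``Zero-temperature Ising spin dynamics on the
homogeneous tree of degree three,'' \emph{Journal of Applied Probability},
vol.~37, 2000.

\bibitem{DS} M.~Damron and A.~Sen, ``Zero-temperature Glauber dynamics on the
3-regular tree and the median process,'' arXiv:1904.11625.

\bibitem{CLR} J.~Chalupa, P.~L.~Leath and G.~R.~Reich, ``Bootstrap percolation
on a Bethe lattice,'' \emph{Journal of Physics C}, vol.~12, 1979.

\bibitem{GO} E.~Goles and J.~Olivos, ``Periodic behaviour of generalized
threshold functions,'' \emph{Discrete Mathematics}, vol.~30, 1980.

\bibitem{NNS} S.~Nanda, C.~M.~Newman and D.~L.~Stein, ``Dynamics of Ising spin
systems at zero temperature,'' in \emph{On Dobrushin's Way: From Probability
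Theory to Statistical Physics}, American Mathematical Society, 2000.

\bibitem{KM} Y.~Kanoria and A.~Montanari, ``Majority dynamics on trees and the
dynamic cavity method,'' \emph{Annals of Applied Probability}, vol.~21, 2011.

\bibitem{BSV} \'A.~Backhausz, B.~Szegedy and B.~Vir\'ag, ``Ramanujan graphings
and correlation decay in local algorithms,'' \emph{Random Structures \&
Algorithms}, vol.~47, 2015.

\end{thebibliography}
\end{document}
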